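# Samples, time, conditioning and error in robust Gaussian regression: algorithms and matching low-degree lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in $d$ dimensions with Gaussian covariates of unknown covariance and Gaussian noise of variance $\sigma^2$. An adversary replaces a sufficiently small fraction $\varepsilon$ of the $n$ samples, where $n/d$ is at least a large constant. The spectrum of the covariance lies in a known interval of ratio $\kappa\le\infty$. For running time $n^{O(D)}$, with $2\le D\le d/\log n$, we give algorithms and matching lower bounds against low-degree polynomial tests. Under a low-degree conjecture, they determine the optimal prediction error for polynomial $n$, outside narrow windows around two thresholds. The first threshold is $\delta=1$, where $\delta=(\varepsilon^2d^2/(nD))^{1/4}$.

- If $\delta$ is polylogarithmically small, the error is $\sigma\cdot\widetilde\Theta\big(\sqrt{d/n}+\varepsilon+\sqrt{\varepsilon\min\{\kappa-1,\delta\}}\big)$.
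- If $\delta$ is polylogarithmically large, there is a second threshold at $\varepsilon(\kappa-1)=1$. Below it, the error is $\sigma\sqrt{\varepsilon(\kappa-1)/(1-\varepsilon(\kappa-1))}$, up to a factor arbitrarily close to one and an additive $\sigma\cdot\widetilde O(\varepsilon+\sqrt{d/n})$. Above it, the zero estimator cannot be improved by a constant factor.

The last statement gives a negative answer, in the low-degree model, to a question of Adil, Błasiok, Chen and Sridharan. Our main algorithmic tool is a degree-$4D$ sum-of-squares certificate for the sparse singular values of a Gaussian matrix.

## 1 Introduction

Robust regression is statistically well understood. When the covariates are Gaussian, the optimal error does not depend on their covariance. Efficient algorithms behave differently: the known ones pay either with a dependence on the condition number or with many more samples. This paper determines, in the low-degree model, how much they have to pay.

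**Definition 1.1 (Robust linear regression).** Draw $n$ independent pairs $(x,y)$ with $x\sim\mathcal N(0,\Sigma)$ and $y=\langle x,\beta\rangle+\mathcal N(0,\sigma^2)$, where $\Sigma\succ0$, $\beta$ and $\sigma>0$ are unknown. An adversary inspects the pairs and replaces at most $\varepsilon n$ of them. The algorithm receives the result, the rate $\varepsilon$, and the promise $\kappa^{-1}I\preceq\Sigma\preceq I$. When $\kappa=\infty$ there is no promise. The *error* of an estimate is $\|\widehat\beta-\beta\|_\Sigma/\sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$.

Our algorithms also take a bound $\mathsf S\ge2$ on $\|\beta\|_\Sigma/\sigma$. It affects only the running time, through a factor $\log\mathsf S$ that we suppress.

With unlimited time, the optimal error is $\Theta(\varepsilon+\sqrt{d/n})$ [Gao20]. In polynomial time, $\widetilde O(d^2/\varepsilon^2)$ samples give error $\widetilde O(\varepsilon)$ [DKS19].

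Adil, Błasiok, Chen and Sridharan [ABCS26] studied smaller sample sizes. They obtained error $O(\sqrt{\varepsilon\kappa})$ from $\widetilde O(d/\varepsilon^4)$ samples when $\varepsilon\kappa$ is below a small constant. They matched this error with a Statistical Query bound, which is informative for $\varepsilon\gtrsim1/\log d$. For large $\varepsilon\kappa$ they proved a low-degree bound of $\widetilde\Omega(\min\{d\varepsilon^2\kappa^2,\varepsilon^2d^2\})$ samples, and asked whether $\widetilde O(d\varepsilon^2\kappa^2)$ samples suffice. The broader problem behind their work is the following.

> *Given $n$, $d$, $\varepsilon$, $\kappa$ and a time budget, what is the smallest achievable error?*

We write the time budget as $n^{O(D)}$. The answer involves three quantities:
$$
\delta=\Big(\frac{\varepsilon^2d^2}{nD}\Big)^{1/4},\qquad
\Psi=\sqrt{\frac{\varepsilon(\kappa-1)}{1-\varepsilon(\kappa-1)}},\qquad
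\zeta=C_0\,\zeta_0\log^2\frac1{\zeta_0}.
$$
Here $\zeta_0=\varepsilon+\sqrt{d/n}$ is the statistical rate and $C_0$ is a large absolute constant. Throughout, $d$ exceeds a large constant and $\varepsilon n\ge2$.

**Algorithms.** Our upper bounds are unconditional.

**Theorem 1.2.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, if $\zeta_0\le c_\gamma$, the following errors are achieved with probability at least $9/10$.*

*(a) If $\varepsilon(\kappa-1)\le1-\gamma$, a polynomial-time algorithm has error at most $(1+\gamma)\Psi+O_\gamma(\zeta)$.*

*(b) If $2\le D\le d/\log n$ and $\delta\log n\le c_\gamma$, then for every $\kappa\in[1,\infty]$ an $n^{O(D)}$-time algorithm has error*
$$O\Big(\zeta+\sqrt{\varepsilon\min\{\kappa-1,\ \delta\log n\}}\Big).$$

For $\kappa=\infty$, the last term is $\widetilde O\big(\varepsilon^{3/4}(d^2/(nD))^{1/8}\big)$. Table 1 restates the bounds as sample complexities.

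*Table 1: Algorithms for Gaussian covariates with unknown covariance.*

| Work | Samples | Time | Error | Assumption |
|---|---|---|---|---|
| [DKS19] | $\widetilde O(d^2/\varepsilon^2)$ | polynomial | $\widetilde O(\varepsilon)$ | none on $\kappa$ |
| [JLST21] | $\widetilde O(d/\varepsilon)$ | $\widetilde O(nd\sqrt\kappa)$ | $O(\kappa\sqrt\varepsilon)$ | $\varepsilon\kappa^2\lesssim1$ |
| [ABCS26] | $\widetilde O(d/\varepsilon^4)$ | $\widetilde O(nd\sqrt\kappa/\varepsilon)$ | $O(\sqrt{\varepsilon\kappa})$ | $\varepsilon\kappa\lesssim1$ |
| Thm. 1.2(a) | $\widetilde O_\gamma(d/(\varepsilon\kappa))$ | polynomial | $O_\gamma(\sqrt{\varepsilon\kappa})$ | $\varepsilon(\kappa-1)\le1-\gamma$ |
| Thm. 1.2(b) | $\widetilde O\big(\frac d{\alpha^2}+\frac{\varepsilon^6d^2}{\alpha^8D}\big)$ | $n^{O(D)}$ | $\widetilde O(\alpha)$ | $\varepsilon\le\alpha\le\sqrt\varepsilon$, any $\kappa$ |

**Lower bounds.** One family of instances matches both parts. Theorem 8.2 shows, unconditionally, that low-degree polynomials cannot detect these instances. As in [ABCS26], the step from polynomials to general algorithms is a conjecture.

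**Theorem 1.3 (Conditional optimality).** *Assume Conjecture 8.3. There are constants $c,C>0$ such that the following holds. Fix $\gamma\in(0,1)$, and let $d\to\infty$ with $d\le n\le d^{O(1)}$, $\varepsilon\le c_\gamma$ and $\varepsilon n\to\infty$. No $n^{O(D)}$-time algorithm gives any of the following guarantees with probability $9/10$.*

*(a) Error $(1-\gamma)\Psi$, when $\delta\ge\log^Cn$ and $0<\varepsilon(\kappa-1)\le1-\gamma$.*

*(b) $\|\widehat\beta-\beta\|_\Sigma\le(1-\gamma)\|\beta\|_\Sigma$, when $\delta\ge\log^Cn$ and $\varepsilon(\kappa-1)\ge1+\gamma$. This holds for any prescribed value of $\|\beta\|_\Sigma/\sigma$ between $1$ and $d^{O(1)}$.*

*(c) Error $c\big(\zeta_0+\sqrt{\varepsilon\min\{\kappa-1,\,1,\,\delta/\log^Cn\}}\big)$.*

Thus, for polynomial time, the sample size needed for bounded error jumps from $O_\gamma(d)$ to $\widetilde\Theta(d+\varepsilon^2d^2)$ as $\varepsilon(\kappa-1)$ moves from $1-\gamma$ to $1+\gamma$. There is no intermediate regime with complexity $d\varepsilon^2\kappa^2$. Below the threshold, once $\zeta$ is negligible compared with $\Psi$, more samples and more time do not improve even the leading constant until $nD$ approaches $\varepsilon^2d^2$.

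**Sparse singular values.** Theorem 1.2(b) rests on a certification result.

**Theorem 1.4 (see Theorem 5.1).** *Let $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ be independent, with $n\ge d$, and let $2\le k\le n$ and $D\ge1$. With probability $0.99$, the degree-$4D$ sum-of-squares relaxation certifies*
$$
\max_{|S|=k}\Big\|\sum_{i\in S}g_ig_i^\top\Big\|\lesssim d+\sqrt{kn\log n}+\Big(\frac{k^2d^2n\log n}{D}\Big)^{1/4}.
$$

Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] obtained this bound without the gain in $D$, losing a factor $d^{c}$ in time $n^{O(1/c)}$. They asked for a three-way trade-off between dimension, time and the certifiable distortion of a random subspace. Corollary 5.3 gives one.

## 2 Related Work

**Robust regression.** The first efficient algorithms under strong contamination include [KKM18, DKS19, DKK+19, PSBR20]. Faster and more sample-efficient ones appear in [CAT+20, JLST21, PJL25, ABCS26]. Our algorithm for Theorem 1.2(a) is a form of robust gradient descent [PSBR20, DKK+19], with weights chosen by a semidefinite program as in [CDG19]. What is new is the exact constant and threshold. Models in which only the responses are corrupted or heterogeneous have different computational barriers; see [DGK+26, CS26] for recent results.

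**Certification and running time.** The closest algorithmic work is [DHPT25], which also applies its certificate to covariance estimation. Trade-offs with running time were known at two ends of the range of Theorem 1.4. Guruswami, Hsieh and Raghavendra [GHR24] treat near-constant distortion, and Ding, Kunisky, Wein and Bandeira [DKWB21] treat restricted isometry by enumerating small subsets.

Our proof draws on several known devices:

- the Cauchy–Schwarz step for odd-order tensors [HSS15, RRS17];
- matrices indexed by subsets [WEM19];
- operators on symmetric tensor powers [Has20];
- Buchholz's bound for pairings [Buc01].

Filtering, and the use of fourth moments to estimate a covariance, go back to [DKK+16].

**Lower bounds.** Hidden-direction instances originate in [DKS17]. Letting the outlier rate depend on the label is due to [DKS19], and is also used in [DKP+21, ABCS26]. Smoothing a moment-matching law by Gaussian noise is used in [DKS17, DKP+21]. The low-degree barrier at $\varepsilon^2d^2$ samples for unlabelled data is due to Mao and Wein [MW25], and [DHPT25] extends it to small spectral error. For background on the low-degree method see [Hop18, KWB19], and for its limitations see [BHJK25].

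## 3 Technical Overview

### 3.1 Using time to improve the condition number

We show that time $n^{O(D)}$ reduces the condition number to $1+\widetilde O(\zeta_0+\delta)$. The danger is a set of $\varepsilon n$ outliers with large variance in one direction. To remove it, we must certify that the clean data contain no such set.

After decoupling, the quantity to certify is a quadratic form in $d$ independent Gaussian columns. We lift it to a space of dimension $n^{O(D)}$, where it becomes a sum of $d$ independent squares of Gaussian matrices. The lifted form contains an unwanted Frobenius-norm term, and bounding that term directly would cost a factor $1/\varepsilon$ in the sample size. We cancel it by subtracting a second lift. A single application of the matrix Laplace transform then gives the dependence on $D$.

This certificate stops at accuracy about $\sqrt\varepsilon$. To go further we use a truncated fourth moment, namely the probability that a binomial variable is at least two. On a symmetric tensor power, this is the quadratic form of an operator of norm at most one. Pairing the samples into complex vectors makes the mean of that operator a scalar in the isotropic case.

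### 3.2 The exact threshold

Suppose the current iterate has prediction error $e$, so that its residuals have variance $s^2=\sigma^2+e^2$. The promise $\Sigma\preceq I$ leaves the outliers a second-moment budget of only about $s^2(I-\Sigma)$. They can therefore move the gradient by about $s\sqrt{\varepsilon(\kappa-1)}$ in the $\Sigma^{-1}$ norm, while the true gradient has norm $e$. Descent continues until these two quantities are equal, which happens at $e=\sigma\Psi$.

### 3.3 The lower bound

The low-degree instance of [ABCS26] matches three joint moments of $(x,y)$. The covariance of $x$ given $y$ still reveals the hidden direction, and this is the source of the term $d\varepsilon^2\kappa^2$. We match three moments of $x$ conditionally on every label, using an explicit three-point law. Its outlier mass is arbitrarily close to the least possible, which gives the sharp constant.

## 4 Preliminaries

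### 4.1 Organization

Section 5 proves the certificate, and Section 6 builds the preconditioner. Section 7 proves Theorem 1.2. Section 8 proves Theorem 1.3.

### 4.2 Notation

Matrix norms are spectral norms, and $\lesssim$ hides absolute constants. The notation $\widetilde O$ hides powers of $\log n$. The symmetric subspace of an $r$-fold tensor power is $\mathrm{Sym}^r$. As is customary, we ignore numerical precision in eigenvalue computations and semidefinite programs.

Before corruption, the covariates are $\Sigma^{1/2}g_i$ for $i\in[n]$, with $g_i$ standard Gaussian. The set of replaced indices is $O$, and its complement is $G$.

If $\|B\|\le1$, then
$$
Wu=\big(B^*u,\ (I-BB^*)^{1/2}u\big)\quad\text{is an isometry with}\quad W^*(g\oplus0)=Bg. \tag{4.1}
$$

### 4.3 Standard facts

**Fact 4.1 ([Ver18] and a union bound).** *Let $g_1,\dots,g_n$ be independent standard real or complex Gaussian vectors of dimension $d\le n$, and let $\lambda_m=\max_{|S|\le m}\|\sum_{i\in S}g_ig_i^*\|$. Then $\mathbb E\lambda_m\lesssim d+m\log(en/m)$. With probability $0.99$, the same bound holds for every $\lambda_m$, and $\|\frac1n\sum_ig_ig_i^*-I\|\lesssim\sqrt{d/n}$.*

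On this event, for small $\zeta_0$, every $p\in[0,1]^n$ with $\sum_i(1-p_i)\le2\varepsilon n$ satisfies
$$
\Big\|\frac1n\sum_ip_ig_ig_i^*-I\Big\|\le\zeta. \tag{4.2}
$$

**Fact 4.2 ([Tro15]).** *Let $X_c$ be independent Hermitian $N\times N$ matrices and let $M$ be a fixed Hermitian matrix.*

*(i) $\mathbb E\operatorname{tr}\exp(M+\sum_cX_c)\le\operatorname{tr}\exp(M+\sum_c\log\mathbb Ee^{X_c})$.*

*(ii) If $\mathbb EX_c=0$ and $\|X_c\|\le1$, then $\mathbb E\|\sum_cX_c\|\lesssim\sqrt{\|\sum_c\mathbb EX_c^2\|\log2N}+\log2N$.*

**Fact 4.3 (see [O'D14, MW25]).** *Let $h_k$ be the orthonormal Hermite polynomials and let $Z\sim\mathcal N(0,1)$. For $\vartheta\in[0,1]$ we have $\mathbb Eh_k(\vartheta t+\sqrt{1-\vartheta^2}Z)=\vartheta^kh_k(t)$. Mehler's formula gives $\sum_kh_k(t)^2z^k\le2e^{t^2z}$ for $0\le z\le1/2$. Independent uniform unit vectors $v,v'\in\mathbb R^d$ satisfy $0\le\mathbb E\langle v,v'\rangle^K\le(K/d)^{K/2}$.*

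## 5 Certificates for Sparse Singular Values

Consider variables $w\in\mathbb R^n$ and $u\in\mathbb R^d$, with the constraints
$$w_i^2=w_i,\qquad\sum_iw_i=k,\qquad\|u\|^2=1.$$
A degree-$4D$ pseudo-expectation is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $4D$. It sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the constraint polynomials. Define
$$
V(x_1,\dots,x_n)=\sup_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\sum_iw_i\langle x_i,u\rangle^2 .
$$
This is a semidefinite program of size $n^{O(D)}$. Its value is at least $\max_{|S|=k}\|\sum_{i\in S}x_ix_i^\top\|$.

**Theorem 5.1.** *Under the assumptions of Theorem 1.4,*
$$\mathbb EV(g_1,\dots,g_n)\lesssim d+\sqrt{kn\log n}+(k^2d^2n\log n/D)^{1/4}.$$

Theorem 1.4 follows by Markov's inequality. We first prove Theorem 5.1 assuming the next lemma.

**Lemma 5.2.** *Let $T_1,\dots,T_n$ be real matrices with $N$ columns. Suppose $\|\sum_jT_j^\top T_j\|\le a$ and $\|\sum_jT_jT_j^\top\|\le b$, where $a\le b$. For $c\in[d]$ let $B_c=\sum_jh_{jc}T_j$, with independent standard Gaussians $h_{jc}$. Then*
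$$
\mathbb E\Big\|\sum_c\big(B_c^\top B_c-\mathbb EB_c^\top B_c\big)\Big\|\lesssim\sqrt{abd\log2N}+b\log2N .
$$

### 5.1 Proof of Theorem 5.1

We may assume $D\le k/2$. Indeed, $V$ is nonincreasing in $D$, and at $D=\lfloor k/2\rfloor$ the last term of the bound is already $O(d+\sqrt{kn\log n})$.

**Decoupling.** Put $M_j=\widetilde{\mathbb E}\,w_juu^\top$. Then $M_j\succeq0$ and $\sum_j\operatorname{tr}M_j=k$. Let $g'_j$ and $h_j$ be independent copies of $g_j$. Jensen's inequality, followed by a rotation of each pair $(g_j,g_j')$ by $\pi/4$, gives
$$
\mathbb EV-k\le\mathbb E\sup_{\widetilde{\mathbb E}}\sum_j\big(g_j^\top M_jg_j-g_j'^\top M_jg_j'\big)=2\,\mathbb E\sup_{\widetilde{\mathbb E}}\sum_jg_j^\top M_jh_j .
$$
Define $n\times n$ matrices by
$$K_{jl}=\widetilde{\mathbb E}\,w_jw_l\langle g_j,u\rangle\langle g_l,u\rangle,\qquad Y_{jl}=\langle h_j,h_l\rangle-d\,\mathbb 1[j=l].$$
Then $K\succeq0$ and $\operatorname{tr}K\le V$. By Cauchy–Schwarz for $\widetilde{\mathbb E}$,
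$$
\Big(\sum_jg_j^\top M_jh_j\Big)^2\le\widetilde{\mathbb E}\Big\|\sum_jw_j\langle g_j,u\rangle h_j\Big\|^2=d\operatorname{tr}K+\langle K,Y\rangle. \tag{5.1}
$$

**Lifting $w$.** Write $w_S=\prod_{i\in S}w_i$, and let $\phi=\binom kD^{-1/2}(w_S)_{|S|=D}$. Let $P_j$ be the linear map that sends the basis vector of a $D$-set $S$ to that of $S\setminus\{j\}$ if $j\in S$, and to zero otherwise.

Write $\equiv$ for equality modulo the constraints. Fix $A\subseteq[n]$, and let $e_m$ be the $m$-th elementary symmetric polynomial in the variables outside $A$. Multiplying $w_Ae_m$ by $\sum_iw_i-k$ shows that $(m+1)w_Ae_{m+1}\equiv(k-|A|-m)w_Ae_m$. Hence $w_Ae_m\equiv\binom{k-|A|}mw_A$, and the derivation does not raise the degree. Taking $|A|=0,1,2$ gives
$$
\|\phi\|^2\equiv1,\qquad\langle P_j\phi,P_l\phi\rangle\equiv\alpha\,w_jw_l+\alpha'\,w_j\mathbb 1[j=l],
$$
where $\alpha=\frac{D(k-D)}{k(k-1)}$ and $\alpha'=\frac Dk-\alpha$. Since $D\le k/2$, we have $\alpha\ge D/(2k)$ and $0\le\alpha'\le\alpha$.

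**Lifting $u$.** For $r\in\{0,D\}$, define $C_j:\mathrm{Sym}^r\to\mathrm{Sym}^{r+1}$ by $C_j\chi=\sqrt{r+1}\,\Pi(g_j\otimes\chi)$, where $\Pi$ is the symmetrizing projection. Let $\Gamma_r(M)$ be the sum, over the $r$ tensor factors, of $M$ acting on that factor. Expanding $\Pi$ gives
$$
C_j^\top C_l=\langle g_j,g_l\rangle I+\Gamma_r(g_lg_j^\top),\qquad C_jC_j^\top=\Gamma_{r+1}(g_jg_j^\top). \tag{5.2}
$$

**Subtracting the two lifts.** Set
$$T_j=P_j\otimes C_j,\qquad\psi_r=\phi\otimes u^{\otimes r},\qquad H_r=\sum_{j,l}Y_{jl}T_j^\top T_l.$$
The entries of $\psi_r$ have degree at most $2D$. Thus $\widetilde{\mathbb E}\,\psi_r\psi_r^\top$ is positive semidefinite with trace one, and $|\widetilde{\mathbb E}\,\psi_r^\top H_r\psi_r|\le\|H_r\|$. By (5.2),
$$
\langle T_j\psi_r,T_l\psi_r\rangle\equiv\big(\alpha w_jw_l+\alpha'w_j\mathbb 1[j=l]\big)\big(\langle g_j,g_l\rangle+r\langle g_j,u\rangle\langle g_l,u\rangle\big).
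$$
The term $\langle g_j,g_l\rangle$ does not depend on $r$, so
$$
\widetilde{\mathbb E}\,\psi_D^\top H_D\psi_D-\widetilde{\mathbb E}\,\psi_0^\top H_0\psi_0=D\alpha\langle K,Y\rangle+D\alpha'\sum_jK_{jj}Y_{jj}.
$$
Since $Y_{jj}\ge-d$, we conclude that
$$
\langle K,Y\rangle\le d\operatorname{tr}K+\Xi,\qquad\Xi=\frac{2k}{D^2}\big(\|H_0\|+\|H_D\|\big). \tag{5.3}
$$

**Bounding the norms.** Condition on $g_1,\dots,g_n$. Each $H_r$ has the form in Lemma 5.2, with $N\le n^{2D}$.

The matrix $\sum_jT_j^\top T_j$ is block diagonal over $D$-sets. Its block at $S$ is
$$\sum_{j\in S}\|g_j\|^2I+\Gamma_r\Big(\sum_{j\in S}g_jg_j^\top\Big),$$
which has norm at most $2D\lambda_D$. Likewise, the block of $\sum_jT_jT_j^\top$ at a $(D-1)$-set $S'$ is $\Gamma_{r+1}(\sum_{j\notin S'}g_jg_j^\top)$, which has norm at most $2D\lambda_n$.

Apply Lemma 5.2, and then average over the $g_j$ using Cauchy–Schwarz and Fact 4.1:
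$$
\mathbb E\,\Xi\lesssim k\sqrt{\frac{(d+D\log n)\,nd\log n}{D}}+kn\log n\lesssim kd\sqrt{\frac{n\log n}D}+kn\log n .
$$
By (5.1) and (5.3), $\mathbb EV\le k+2\sqrt{2d\,\mathbb EV+\mathbb E\,\Xi}$. Hence $\mathbb EV\lesssim k+d+\sqrt{\mathbb E\,\Xi}$, which is the claim. ∎

### 5.2 Proof of Lemma 5.2

Let $Q=B_1^\top B_1$. By Wick's formula, $\mathbb EQ^q$ is a sum over the $(2q-1)!!$ pairings of $2q$ positions. Each pairing contributes
$$\sum T_{j_1}^\top T_{j_2}\cdots T_{j_{2q-1}}^\top T_{j_{2q}},$$
where paired positions carry the same index.

Fix a pairing, and give each pair an auxiliary tensor factor with basis $e_0,\dots,e_n$. Write $U_j$ for the matrix $T_j$ or $T_j^\top$ at a given position. Replace the left member of each pair by $\sum_jU_j\otimes e_0e_j^\top$, and the right member by $\sum_jU_j\otimes e_je_0^\top$. These act as the identity on the other auxiliary factors. The product of the $2q$ resulting operators is the contribution of the pairing, tensored with a rank-one projection.

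A left operator has norm $\|\sum_jU_jU_j^\top\|^{1/2}$, and a right operator has norm $\|\sum_jU_j^\top U_j\|^{1/2}$. Both are at most $\sqrt b$. The first position is always a left member and the last is always a right member, so these two operators have norm at most $\sqrt a$. Therefore
$$\|\mathbb EQ^q\|\le(2q-1)!!\,ab^{q-1}\le2^qq!\,ab^{q-1}.$$

For $|t|\le1/(4b)$, it follows that
$$\log\mathbb Ee^{tQ}\preceq\mathbb Ee^{tQ}-I\preceq t\,\mathbb EQ+8t^2ab\,I.$$
Let $H$ be the centered sum in the lemma. Fact 4.2(i), used with both signs, gives $\mathbb Ee^{t\|H\|}\le2Ne^{8dt^2ab}$ for $0<t\le1/(4b)$. Thus $\mathbb E\|H\|\le t^{-1}\log2N+8dtab$, and optimizing $t$ finishes the proof. ∎

### 5.3 Distortion of random subspaces

The distortion of a subspace of $\mathbb R^n$ is the largest value of $\sqrt n\|z\|_2/\|z\|_1$ over its nonzero vectors.

**Corollary 5.3.** *Let $n\ge Cd$ for a large constant $C$, and let $D\ge1$. With probability $0.9$, one can certify in time $n^{O(D)}$ that a random $d$-dimensional subspace of $\mathbb R^n$, given by a Gaussian basis, has distortion $O\big(\sqrt{\log n}\,(1+d^{1/2}(nD)^{-1/4})\big)$.*

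*Proof.* The subspace consists of the vectors $z=(\langle g_i,u\rangle)_i$. For a small constant $c$, take
$$k=\Big\lfloor\frac{cn}{(1+d/\sqrt{nD})\log n}\Big\rfloor.$$
With the stated probability, $V\le n/4$ and $\sum_ig_ig_i^\top\succeq(n/2)I$. Both conditions can be checked. They imply that the coordinates of $z$ outside its $k$ largest carry at least half of $\|z\|_2^2$. Each such coordinate is at most $\|z\|_1/k$ in absolute value, so $\|z\|_2^2\le2\|z\|_1^2/k$. ∎

## 6 Robust Preconditioning

**Theorem 6.1.** *Let $2\le D\le d/\log n$, and suppose that $\zeta_0$ and $\delta\log n$ are below a small absolute constant. Given $n$ $\varepsilon$-corrupted samples from $\mathcal N(0,\Sigma)$, with arbitrary $\Sigma\succ0$, an $n^{O(D)}$-time algorithm returns $H$ such that, with probability $0.95$,*
$$\|\Sigma^{-1/2}H\Sigma^{-1/2}-I\|\lesssim\zeta+\delta\log n.$$

The proof occupies the rest of this section.

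### 6.1 The filter

We maintain weights $p\in[0,1]^n$, initially all equal to one. Call scores $\tau_i\ge0$ on the support of $p$ *valid* if $\sum_Gp_i\tau_i<\sum_Op_i\tau_i$. Given valid scores, replace $p_i$ by $p_i(1-\tau_i/\max_j\tau_j)$.

This update preserves the invariant $\sum_G(1-p_i)\le\sum_O(1-p_i)$. It also shrinks the support, so there are at most $n$ updates.

At each step put $H=\frac1n\sum_ip_ix_ix_i^*$. By the invariant and (4.2), the indices in $G$ contribute between $(1-\zeta)\Sigma$ and $(1+\zeta)\Sigma$. In particular, $H\succeq(1-\zeta)\Sigma$. Define
$$
z_i=\sqrt{1-\zeta}\,H^{-1/2}x_i,\qquad\omega=\Big\|\frac1n\sum_{i\in O}p_iz_iz_i^*\Big\| .
$$
For $i\in G$ we have $z_i=Bg_i$, where $B=\sqrt{1-\zeta}\,H^{-1/2}\Sigma^{1/2}$ has norm at most one. Moreover, $(1-2\omega)H\preceq(1+\zeta)\Sigma$. It therefore suffices to give rules that produce valid scores, and that stop only when $\omega\lesssim\zeta+\delta\log n$.

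### 6.2 The case $nD<d^2\log n$

Let $k=\lceil\varepsilon n\rceil$. The function $V$ is a supremum of positive semidefinite quadratic forms, so it is convex. By Jensen's inequality, $\mathbb EV(g_1\oplus0,\dots,g_n\oplus0)$ is at most its value for standard Gaussians in $\mathbb R^{2d}$. By Theorem 5.1, with probability $0.99$ we have $V(g_1\oplus0,\dots,g_n\oplus0)\le\bar V$, for a known number $\bar V$ with
$$
\bar V/n\lesssim d/n+\sqrt{\varepsilon\log n}+\delta\log^{1/4}n\lesssim\zeta+\delta\log n .
$$
The last step uses $\sqrt\varepsilon\le\delta\log^{1/4}n$, which holds in the present case.

The algorithm maximizes $\widetilde{\mathbb E}\sum_ip_iw_i\langle z_i,u\rangle^2$. If the value exceeds $2\bar V$, it uses the scores $\tau_i=\widetilde{\mathbb E}\,w_i\langle z_i,u\rangle^2$. Substituting $Wu$ for $u$, with $W$ from (4.1), shows that $\sum_Gp_i\tau_i\le\bar V$. So the scores are valid.

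When the algorithm stops, take $w$ to be the indicator of a $k$-set containing $O$. This gives $\omega\le2\bar V/n$, as required.

### 6.3 The case $nD\ge d^2\log n$

Replace consecutive pairs $x,x'$ of samples by $(x+\mathrm ix')/\sqrt2$. A clean pair becomes $\Sigma^{1/2}g$, with $g$ a standard complex Gaussian. This changes $n$ and $\varepsilon$ by constant factors, and we keep the same symbols. At the end we return the real part of $H$. Since $\Sigma$ is real, the real part obeys the same matrix inequalities.

Put $\xi=\sqrt{d^2\log n/(nD)}\lesssim1$. Since $D\le d/\log n$, we can fix $\Lambda=O(d)$ such that $\Lambda\ge2\lambda_D$ on the event of Fact 4.1. Let $\mu_0=(D/\Lambda)^2$.

For $0\preceq A\preceq I$, define an operator on $\mathrm{Sym}^D$ by
$$
F(A)=\sum_{J\subseteq[D],\ |J|\ge2}\ \bigotimes_{a=1}^DA^{J}_a,\qquad A^J_a=\begin{cases}A,&a\in J,\\ I-A,&a\notin J.\end{cases}
$$
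Write $A_{(a)}$ for $A$ acting on factor $a$. Diagonalizing $A$ shows that
$$0\preceq F(A)\preceq I,\qquad F(A)\preceq\sum_{a<b}A_{(a)}A_{(b)}.$$
For a unit vector $u$, the quadratic form of $F(A)$ at $u^{\otimes D}$ equals $f(u^*Au)$, where $f(t)=\mathbb P[\mathrm{Bin}(D,t)\ge2]$.

Let $A(g)=\Lambda^{-1}gg^*\,\mathbb 1[\|g\|^2\le\Lambda]$. Define $\widehat F_i=F(A(g_i)\oplus0)$, acting on $\mathrm{Sym}^D(\mathbb C^{2d})$. For $s\in[0,1]$, put $m(s)=\mathbb Ef(s\,A(g)_{11})$. Since $f'(t)\le D^2t$ and a standard complex Gaussian has fourth absolute moment $2$,
$$
m(1)\le\mu_0,\qquad m(1)-m(s)\le2\mu_0(1-s). \tag{6.1}
$$

**Lemma 6.2.** *We have $\mathbb E\widehat F_i\preceq m(1)I$. Moreover, there is $\omega_0=O(\xi+\varepsilon\log^2(1/\varepsilon))$ such that, with probability $0.98$:*

*(i) $\|\frac1n\sum_i\widehat F_i-\mathbb E\widehat F_1\|\le\omega_0\mu_0$;*

*(ii) $\|\frac1n\sum_iq_i\widehat F_i\|\le\omega_0\mu_0$ for all $q\in[0,1]^n$ with $\sum_iq_i\le2\varepsilon n$.*

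We defer the proof. The filter uses the first of the following two rules that applies.

**Rule 1.** Suppose that a set $S$ of at most $D$ indices in the support of $p$, and a unit vector $u$, satisfy $\sum_S|u^*z_i|^2>\Lambda$. Use the scores $\tau_i=\mathbb 1[i\in S]\,|u^*z_i|^2/p_i$. The clean indices contribute at most $\lambda_D\le\Lambda/2$ to $\sum_ip_i\tau_i$, so the scores are valid.

**Rule 2.** If Rule 1 does not apply, then $F_i=F(z_iz_i^*/\Lambda)$ is defined on the support of $p$. Suppose that
$$\Big\|\frac1n\sum_ip_iF_i\Big\|>m(1)+4\omega_0\mu_0.$$
Let $\phi$ be a top unit eigenvector, and put $a_i=\phi^*F_i\phi$. Choose $q$ to maximize $\sum_iq_ia_i$ subject to $0\le q\le p$ and $\sum_iq_i\le\varepsilon n$. Use the scores $\tau_i=q_ia_i/p_i$.

To check that these scores are valid, note that (4.1) gives $F_i=(W^{\otimes D})^*\widehat F_iW^{\otimes D}$ for $i\in G$. Lemma 6.2(i) then implies $\frac1n\sum_Op_ia_i>3\omega_0\mu_0$. The restriction of $p$ to $O$ is a feasible choice of $q$, so $\frac1n\sum_iq_ia_i>3\omega_0\mu_0$. By Lemma 6.2(ii), at most $\omega_0\mu_0$ of this comes from $G$.

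**When neither rule applies.** Let the unit vector $u$ attain $\omega$. Put $t_i=|u^*z_i|^2$ and $s=\|B^*u\|^2$. Lemma 6.2, evaluated at $(Wu)^{\otimes D}$, gives
$$\frac1n\sum_Gp_if(t_i/\Lambda)\ge m(s)-2\omega_0\mu_0.$$
Since Rule 2 does not apply, (6.1) yields
$$
\frac1n\sum_Op_if(t_i/\Lambda)\le\mu_0\big(2(1-s)+6\omega_0\big).
$$
Also, $1-\zeta=\frac1n\sum_ip_it_i\le(1+\zeta)s+\omega$. Hence $1-s\le\omega+2\zeta$.

Since Rule 1 does not apply, the $D$ largest $t_i$ on the support sum to at most $\Lambda$, and the others are at most $\Lambda/D$. For $t\le1/D$ we have $f(t)\ge\binom D2t^2(1-t)^{D-2}\ge D^2t^2/12$. The remaining indices therefore satisfy $f(t_i/\Lambda)\ge\mu_0t_i^2/12$. By Cauchy–Schwarz,
$$
\omega\le\Lambda/n+\sqrt{12\varepsilon\,(2\omega+4\zeta+6\omega_0)} .
$$
Thus $\omega\lesssim\zeta+\sqrt{\varepsilon\xi}\lesssim\zeta+\delta\log n$. This proves Theorem 6.1, given Lemma 6.2. ∎

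### 6.4 Proof of Lemma 6.2

Decompose
$$\mathrm{Sym}^D(\mathbb C^d\oplus\mathbb C^d)=\bigoplus_{r=0}^D\mathrm{Sym}^r(\mathbb C^d)\otimes\mathrm{Sym}^{D-r}(\mathbb C^d).$$
On the $r$-th summand, $\widehat F_i$ acts on the first factor as the $r$-fold version of $F(A(g_i))$. Its mean commutes with the unitary group, which acts irreducibly on $\mathrm{Sym}^r(\mathbb C^d)$. By Schur's lemma the mean is a scalar. Evaluating at $e_1^{\otimes r}$ shows that this scalar is $\mathbb E\,\mathbb P[\mathrm{Bin}(r,A(g)_{11})\ge2]\le m(1)$.

It follows that $\mathbb E\widehat F_i^2\preceq\mathbb E\widehat F_i\preceq\mu_0I$. Let $s_i$ be independent random signs. Fact 4.2(ii) bounds the expected norms of both $\frac1n\sum_i(\widehat F_i-\mathbb E\widehat F_i)$ and $\frac1n\sum_is_i\widehat F_i$ by
$$
O\Big(\sqrt{\frac{\mu_0D\log n}n}+\frac{D\log n}n\Big)=O\big((\xi+\xi^2)\mu_0\big)=O(\xi\mu_0).
$$
Markov's inequality gives (i).

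For (ii), fix a unit vector $\phi$ and put $a_i=\phi^*\widehat F_i\phi$. We use $F(A)\preceq\sum_{a<b}A_{(a)}A_{(b)}$ together with $\mathbb E(gg^*)^{\otimes2}=I+\mathrm{Swap}\preceq2I$. These show that $a_i$ is bounded by a nonnegative quartic polynomial in the real and imaginary parts of $g_i$, with mean at most $\mu_0$.

By Gaussian hypercontractivity [O'D14], the $L^r$ norm of this polynomial is $O(r^2\mu_0)$. Taking $r$ of order $\log(1/\varepsilon)$ gives a threshold $T=O(\mu_0\log^2(1/\varepsilon))$ with $\mathbb E(a_i-T)_+\le\varepsilon T$ for every $\phi$.

Symmetrization and the contraction inequality [LT91] now give
$$
\mathbb E\sup_\phi\frac1n\sum_i(a_i-T)_+\le\varepsilon T+2\,\mathbb E\Big\|\frac1n\sum_is_i\widehat F_i\Big\|\le\varepsilon T+O(\xi\mu_0).
$$
Finally, $\frac1n\sum_iq_ia_i\le2\varepsilon T+\frac1n\sum_i(a_i-T)_+$. Markov's inequality gives (ii). ∎

## 7 Regression up to the Threshold

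In this section the clean covariates are $Bg_i$, where $BB^\top=\Sigma$ and $\kappa^{-1}I\preceq\Sigma\preceq I$. Let $Z_i\in\mathbb R^{d+1}$ be $g_i$ with its normalized label noise appended. The good event below depends only on the $Z_i$, so $B$ may depend on the data.

For an iterate $b\in\mathbb R^d$, write
$$
\Delta=\beta-b,\qquad e=\|\Delta\|_\Sigma,\qquad s=\sqrt{\sigma^2+e^2},\qquad\theta=\sqrt{\varepsilon(\kappa-1)}.
$$

**Lemma 7.1 (Gradient estimate).** *Suppose $\theta\le1$ and $\zeta_0$ is sufficiently small. On an event of probability $0.95$, a polynomial-time procedure returns, for every $b$, a vector $\widehat\nabla$ with*
$$\|\widehat\nabla-\Sigma\Delta\|_{\Sigma^{-1}}\le(\theta+C\zeta)s+C\sqrt\zeta\,e,$$
*where $C\ge1$ is an absolute constant.*

### 7.1 Proof of Theorem 1.2

**Part (a).** Set $\eta=\gamma^2/100$ and $\theta'=\theta+C\zeta$. Choose $c_\gamma$ so that $C\sqrt\zeta\le\eta$ and $\theta'^2\le\theta^2+\eta\le1$. An *epoch* performs $N=\lceil2\kappa/\eta^2\rceil$ steps $b_{t+1}=b_t+\eta\widehat\nabla_t$, and returns the average of $b_0,\dots,b_{N-1}$.

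Lemma 7.1 and $\Sigma\preceq I$ give
$$
\langle\Delta_t,\widehat\nabla_t\rangle\ge(1-\eta)e_t^2-\theta'e_ts_t,\qquad\|\widehat\nabla_t\|\le\|\widehat\nabla_t\|_{\Sigma^{-1}}\le3e_t+\theta'\sigma .
$$
Let $\bar e^2$ be the average of $e_0^2,\dots,e_{N-1}^2$. Sum the identities
$$\|\Delta_{t+1}\|^2=\|\Delta_t\|^2-2\eta\langle\Delta_t,\widehat\nabla_t\rangle+\eta^2\|\widehat\nabla_t\|^2.$$
Using $\|\Delta_0\|^2\le\kappa e_0^2$ and Cauchy–Schwarz, we obtain
$$
(1-\eta)\bar e^2-\theta'\bar e\sqrt{\sigma^2+\bar e^2}\le\eta\big(9\bar e^2+\theta'^2\sigma^2+e_0^2/4\big).
$$

Suppose that $\bar e\ge\max\{e_0/2,\theta'\sigma\}$. Then the right side is at most $11\eta\bar e^2$, so $(1-12\eta)\bar e\le\theta'\sqrt{\sigma^2+\bar e^2}$. Hence
$$
\bar e\le e_*:=\frac{\sigma\theta'}{\sqrt{(1-12\eta)^2-\theta'^2}} .
$$
Since $e_*\ge\theta'\sigma$, we have $\bar e\le\max\{e_0/2,e_*\}$ in all cases. By convexity, the output of the epoch is within $\bar e$ of $\beta$ in the $\Sigma$ norm.

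Starting from $b=0$, the distance is therefore at most $e_*$ after $\lceil\log_2(\mathsf S/\zeta)\rceil$ epochs. Because $1-\theta^2\ge\gamma$,
$$(1-12\eta)^2-\theta'^2\ge1-\theta^2-25\eta\ge(1-\gamma/4)(1-\theta^2).$$
Thus $e_*/\sigma\le(1+\gamma)\Psi+O_\gamma(\zeta)$. The running time is polynomial, since $\kappa\le1+1/\varepsilon\le n$.

**Part (b).** If $\kappa-1\le\delta\log n$, apply part (a) with $\gamma=1/2$. Otherwise compute $H$ by Theorem 6.1, and multiply the covariates by a suitable known multiple of $H^{-1/2}$. The new instance satisfies the promise with $\kappa'=1+O(\zeta+\delta\log n)$.

Prediction error is invariant under this change of coordinates. The good event of Lemma 7.1 depends only on the $Z_i$, so we may reuse the samples. Part (a) with $\gamma=1/2$ gives error
$$O\big(\zeta+\sqrt{\varepsilon(\zeta+\delta\log n)}\big)=O\big(\zeta+\sqrt{\varepsilon\delta\log n}\big).\qquad∎$$

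### 7.2 Proof of Lemma 7.1

Let $r_i=y_i-\langle x_i,b\rangle$. For a clean index, $r_i=s\langle a_0,Z_i\rangle$, where $a_0=(B^\top\Delta,\sigma)/s$ is a unit vector. Let $\widehat s$ be the median of the $|r_i|$, divided by the median of $|\mathcal N(0,1)|$. The VC inequality for slabs gives $|\widehat s/s-1|\lesssim\zeta_0$, simultaneously for all $a_0$, with probability $0.99$.

Put $L=\log(1/\zeta_0)$, and let $\psi$ clip its argument to $[-4\sqrt L,4\sqrt L]$. Define
$$v_i=\psi(r_i/\widehat s)\,x_i,\qquad\mu=\Sigma\Delta/s.$$
Note that $\|\mu\|\le\|\mu\|_{\Sigma^{-1}}=e/s\le1$.

**Stability of the clean gradients.** We claim that for all $b$ and $u$, and all $p\in[0,1]^n$ with $\sum_Gp_i\ge(1-2\varepsilon)n$,
$$
\begin{aligned}
\Big|\frac1n\sum_Gp_i\langle v_i,u\rangle-\langle\mu,u\rangle\Big|&\le\zeta\|u\|_\Sigma,\\
\Big|\frac1n\sum_Gp_i\langle v_i,u\rangle^2-\|u\|_\Sigma^2-2\langle\mu,u\rangle^2\Big|&\le\zeta\|u\|_\Sigma^2 .
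\end{aligned}\tag{7.1}
$$

Consider the functions $\big(\psi(\langle a,Z\rangle)\langle c,Z\rangle\big)^j$, for $j\in\{1,2\}$, $\|a\|\le2$ and $\|c\|\le1$. They have sub-exponential norm $O(L)$. A $\zeta_0^2$-net of pairs $(a,c)$ has size $e^{O(dL)}$. By Bernstein's inequality, with probability $0.99$ every empirical mean on the net is within $O(\zeta_0L^{3/2})$ of its expectation.

To pass from the net to all pairs, we use three consequences of Fact 4.1.

1. Any $O(\zeta_0n)$ indices contribute $O(\zeta_0L^2)$ in absolute value to any of these empirical means.
2. Moving $c$ by $\zeta_0^2$ changes an empirical mean by $O(L\zeta_0^2)$.
3. Moving $a$ by $\zeta_0^2$ changes $\psi(\langle a,Z_i\rangle)$ by at most $\zeta_0$, except on $O(\zeta_0^2n)$ indices.

The expectations are $O(L)$-Lipschitz in $(a,c)$. Hence the deviation is $O(\zeta_0L^2)$ for all pairs. By the first consequence, this remains true after deleting total weight $2\varepsilon n$.

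Now take $a=(s/\widehat s)a_0$ and $c=(B^\top u,0)/\|u\|_\Sigma$. Removing the clipping and replacing $a$ by $a_0$ changes the expectations by $O(\zeta_0)$. The resulting Gaussian moments are $\langle a_0,c\rangle$ and $1+2\langle a_0,c\rangle^2$. Since $\langle a_0,c\rangle=\langle\mu,u\rangle/\|u\|_\Sigma$, this proves (7.1).

**A rough estimate.** Let $\mathcal W=\{p\in[0,1]^n:\sum_ip_i\ge(1-\varepsilon)n\}$. Find $p\in\mathcal W$ with $\frac1n\sum_ip_iv_iv_i^\top\preceq4I$. By (7.1), the indicator of $G$ is feasible. Put $m_0=\frac1n\sum_ip_iv_i$.

Using (7.1) on $G$ and Cauchy–Schwarz on $O$ gives $\|m_0-\mu\|\le\zeta+2\sqrt\varepsilon\le3\sqrt\zeta$. The computable number $\nu=19\zeta+12\sqrt\zeta\,\|m_0\|$ therefore satisfies
$$
\zeta+2\|m_0m_0^\top-\mu\mu^\top\|\le\nu\le55\zeta+12\sqrt\zeta\,e/s. \tag{7.2}
$$

**The final estimate.** Find $p\in\mathcal W$ with
$$\frac1n\sum_ip_iv_iv_i^\top\preceq(1+\nu)I+2m_0m_0^\top.$$
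By (7.1) and (7.2), the indicator of $G$ is again feasible. Subtracting the contribution of $G$ gives
$$
\frac1n\sum_Op_iv_iv_i^\top\preceq I-\Sigma+2\nu I\preceq(\kappa-1+2\nu\kappa)\Sigma .
$$
Let $m_1=\frac1n\sum_ip_iv_i$. By (7.1) and Cauchy–Schwarz,
$$
\|m_1-\mu\|_{\Sigma^{-1}}\le\zeta+\sqrt{\theta^2(1+2\nu)+2\varepsilon\nu}\le\zeta+\theta+\varepsilon+2\nu .
$$
Return $\widehat\nabla=\widehat s\,m_1$. The lemma follows from (7.2), together with $|\widehat s-s|\lesssim\zeta_0s$ and $\|m_1\|_{\Sigma^{-1}}\le3$. ∎

## 8 Low-Degree Lower Bound

For distributions $\mathcal P$ and $\mathcal Q$ on $n$ labelled samples, define
$$\mathrm{Adv}^{\le D}=\sup_f\frac{\mathbb E_{\mathcal P}f}{\sqrt{\mathbb E_{\mathcal Q}f^2}}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the labels. For our null distribution, this class contains all degree-$D$ polynomials in the data.

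### 8.1 The hard instance

Fix $\gamma\in(0,1)$, and let $\varepsilon$ be sufficiently small in terms of $\gamma$. Let $1<\kappa<\infty$ and $\rho\in(0,1)$ satisfy
$$
\rho^2\le(1-\gamma)\,\varepsilon(\kappa-1). \tag{8.1}
$$
For a unit vector $v$, let $\mathcal D_v$ be the clean model with
$$\Sigma_v=I-(1-1/\kappa)vv^\top,\qquad\beta_v=\rho\sqrt\kappa\,v,\qquad\sigma^2=1-\rho^2.$$
Then $y\sim\mathcal N(0,1)$ and $\|\beta_v\|_{\Sigma_v}=\rho$. Given $y$, the projection $\langle x,v\rangle$ has law $\mathcal N(\vartheta ay,\,1-\vartheta^2)$, where
$$
\vartheta^2=\frac{\kappa-1+\rho^2}\kappa\le2\Big(1-\frac1\kappa\Big),\qquad a^2=\frac{\rho^2}{\kappa-1+\rho^2}\le(1-\gamma)\varepsilon .
$$

Put $\ell=\log(1/\varepsilon)$ and $\iota=\gamma\varepsilon/2$. For $|y|\le2\sqrt\ell$, write $t_0=ay$ and $q=q(y)=t_0^2+\iota$. Note that $q\le5\varepsilon\ell\le1$. Let $E_y$ be the two-point law whose first three moments are
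$$-t_0/q,\qquad(1+\iota)/q,\qquad-t_0^3/q.$$
It exists because the prescribed variance $((1+\iota)q-t_0^2)/q^2$ is positive.

The atoms of $E_y$ are the roots of the monic quadratic that is orthogonal to $1$ and $t$ under $E_y$. Substituting the moments shows that this quadratic is
$$t^2-ct_0t-(1+c),\qquad c=(1-t_0^2)/\iota.$$
Both atoms therefore have absolute value at most $c|t_0|+\sqrt{1+c}\le R$, where $R=6\gamma^{-1}\sqrt{\ell/\varepsilon}$.

Let $T_y$ equal $t_0$ with probability $1/(1+q)$, and otherwise draw it from $E_y$. Its first three moments are $0,1,0$. Let $\mathcal R$ be the law on $[-2\sqrt\ell,2\sqrt\ell]$ with density proportional to $(1+q(y))e^{-y^2/2}$.

**Problem 8.1.** Distinguish the following two distributions on $n$ samples.

- *Null $\mathcal Q$:* the samples are independent, with $x\sim\mathcal N(0,I)$ independent of $y\sim\mathcal R$.
- *Alternative $\mathcal P$:* draw a uniform unit vector $v$, and then draw independent samples from $P_v$. Under $P_v$, we have $y\sim\mathcal R$ and $\langle x,v\rangle=\vartheta T_y+\mathcal N(0,1-\vartheta^2)$. The component of $x$ orthogonal to $v$ is an independent standard Gaussian.

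We check that the alternative is a legal corruption. Relative to the standard Gaussian density, the normalizing constant of $\mathcal R$ is at most $1+a^2+\iota\le1+(1-\gamma/2)\varepsilon$. Keeping only the atom $t_0$ gives
$$P_v\ge\frac{\mathbb 1[|y|\le2\sqrt\ell]}{1+(1-\gamma/2)\varepsilon}\,\mathcal D_v.$$
Hence $d_{\mathrm{TV}}(P_v,\mathcal D_v)\le(1-\gamma/2)\varepsilon+2\varepsilon^2\le(1-\gamma/4)\varepsilon$. By coupling, $n$ samples from $P_v$ form an $\varepsilon$-corrupted sample from $\mathcal D_v$, except with probability $e^{-\Omega(\gamma^2\varepsilon n)}$.

### 8.2 Main result

**Theorem 8.2.** *Assume (8.1), with $\varepsilon$ sufficiently small in terms of $\gamma$. Put $s=1-1/\kappa$, and suppose that $n\ge d/s^2$. If*
$$X:=\frac{nD\,s^4\log^6(1/\varepsilon)}{\varepsilon^2d^2}$$
*is below a constant depending only on $\gamma$, then Problem 8.1 has $(\mathrm{Adv}^{\le D})^2\le1+O_\gamma(X)$.*

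*Proof.* **Hermite expansion.** By Fact 4.3,
$$c_k(y):=\mathbb E_{P_v}[h_k(\langle x,v\rangle)\mid y]=\vartheta^k\,\mathbb Eh_k(T_y).$$
This vanishes for $k=1,2,3$. Put $\chi(z)=\sum_{k\ge4}\mathbb E_{\mathcal R}[c_k(y)^2]\,z^k$.

The degree-$k$ part of the one-sample likelihood ratio is $c_k(y)h_k(\langle x,v\rangle)$. Under the null, $\mathbb E\,h_j(\langle x,v\rangle)h_k(\langle x,v'\rangle)=\mathbb 1[j=k]\langle v,v'\rangle^k$. The advantage is the norm of the projection of the likelihood ratio onto degree at most $D$. Therefore
$$
(\mathrm{Adv}^{\le D})^2=1+\sum_{K=4}^D\mathbb E\langle v,v'\rangle^K\cdot[z^K](1+\chi(z))^n, \tag{8.2}
$$
where $[z^K]$ extracts the coefficient of $z^K$.

**Bounding $\chi$.** Let $z_0=1/(2sR^2)$, so that $\vartheta^2z_0\le R^{-2}$. We have
$$c_k(y)^2\le2\vartheta^{2k}\big(h_k(t_0)^2+q^2\,\mathbb E_{E_y}h_k^2\big).$$
For $|t|\le R$, Mehler's bound gives $\sum_kh_k(t)^2R^{-2k}\le2e$. Since $|t_0|\le1$, it also gives
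$$\sum_{k\ge4}h_k(t_0)^2R^{-2k}\le(2/R^2)^4\sum_kh_k(t_0)^22^{-k}\lesssim\varepsilon^4.$$
Hence $\chi(z_0)\le A:=C\varepsilon^2\ell^2$ for an absolute constant $C\ge1$. Consequently, $\chi(z)\le A(z/z_0)^4$ for $0\le z\le z_0$.

**Summing over degrees.** Define $\lambda$ by $\lambda^{-4}=nDA/(d^2z_0^4)$. This quantity is $O_\gamma(X)$, so we may assume $\lambda\ge2e$. For $K\le D$, set $z_K=\lambda\sqrt{K/d}$. Since $n\ge d/s^2$ and $sz_0\le\varepsilon$,
$$
\frac{z_K^2}{z_0^2}\le\frac{\lambda^2D}{dz_0^2}=\frac{dz_0^2}{\lambda^2nA}\le\frac{(sz_0)^2}{\lambda^2A}\le1 .
$$
Thus $n\chi(z_K)\le K^2/D\le K$. All coefficients of $\chi$ are nonnegative, so
$$[z^K](1+\chi(z))^n\le z_K^{-K}e^{n\chi(z_K)}\le z_K^{-K}e^K.$$
By Fact 4.3, the $K$-th term of (8.2) is at most $(e/\lambda)^K$. These terms sum to $O(\lambda^{-4})=O_\gamma(X)$. ∎

### 8.3 Reduction

Theorem 1.3 assumes the following instance of the low-degree heuristic [Hop18, KWB19].

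**Conjecture 8.3.** *There is a constant $C_1$ with the following property. Consider Problem 8.1 as $d\to\infty$, with $n$, $\kappa$ and $1/(1-\rho^2)$ at most $d^{O(1)}$. If the advantage at degree $D\log^{C_1}n$ is $1+o(1)$, then the acceptance probabilities of any $n^{O(D)}$-time test under $\mathcal P$ and $\mathcal Q$ differ by $o(1)$.*

**Lemma 8.4.** *Fix $\gamma_1\in(0,1)$, and let $d\to\infty$ and $\varepsilon n\to\infty$. Suppose that for every $v$, given $n$ $\varepsilon$-corrupted samples from $\mathcal D_v$, an estimator achieves $\|\widehat\beta-\beta_v\|_{\Sigma_v}\le(1-\gamma_1)\rho$ with probability $9/10$. Then two calls to it, with polynomial overhead, give a test for Problem 8.1 with $2n$ samples. The test accepts with probability $o(1)$ under $\mathcal Q$, and with probability at least $0.8-o(1)$ under $\mathcal P$.*

*Proof.* Split the samples into two halves. On each half, apply an independent uniformly random orthogonal map to the covariates and run the estimator. Normalize the output, using $e_1$ if it is zero, and undo the orthogonal map. This gives unit vectors $\widehat v_1$ and $\widehat v_2$. Accept if $\langle\widehat v_1,\widehat v_2\rangle\ge\gamma_1^2/8$.

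Under $\mathcal Q$, the two vectors are independent and uniform. The test therefore accepts with probability $o(1)$.

Under $\mathcal P$, condition on $v$. Both runs succeed with probability at least $0.8-o(1)$. Write a successful estimate as $tv+u$, with $u\perp v$. Then
$$(t/\sqrt\kappa-\rho)^2+\|u\|^2\le(1-\gamma_1)^2\rho^2,$$
so $t\ge\gamma_1\rho$ and $\|u\|\le\rho$. Hence $\langle\widehat v_j,v\rangle\ge\gamma_1/2$ for $j=1,2$.

The components of $\widehat v_1$ and $\widehat v_2$ orthogonal to $v$ are independent, and their laws are invariant under orthogonal maps that fix $v$. Their inner product thus has second moment at most $1/(d-1)$. The claim follows from Chebyshev's inequality. ∎

*Proof of Theorem 1.3.* Take $C=2+C_1/4$. An instance with parameter $\kappa'\le\kappa$ satisfies the promise for $\kappa$. Write $s=1-1/\kappa'$, and suppose that
$$
s\le\delta/\log^Cn\qquad\text{and}\qquad n\ge d/s^2. \tag{8.3}
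$$
Apply Theorem 8.2 with $2n$ samples and degree $D\log^{C_1}(2n)$. Then $X=O(\log^{-2}n)$, so the advantage is $1+o(1)$. By Conjecture 8.3 and Lemma 8.4, no $n^{O(D)}$-time algorithm has error at most $(1-\gamma_1)\rho/\sqrt{1-\rho^2}$.

*(a)* Let $\kappa'=\kappa$, so that the first condition in (8.3) holds. Use $\gamma'=\gamma^2/4$ both in (8.1) and as $\gamma_1$, and take $\rho^2=(1-\gamma')\varepsilon(\kappa-1)$. If the second condition in (8.3) holds, the excluded error is at least
$$(1-\gamma')^{3/2}(1+\gamma/4)^{-1/2}\Psi\ge(1-\gamma)\Psi.$$

If the second condition fails, apply Theorem 8.2 with $n'=\lceil2d/s^2\rceil\ge2n$ samples and the same degree. Since $n's^4\le3d\le3n$ and $\delta\ge\log^Cn$, we still have $X=O(\log^{-2}n)$. The advantage is nondecreasing in the number of samples, so the same conclusion follows.

*(b)* Take $\kappa'=1+(1+\gamma)/\varepsilon$, and use $\gamma/2$ in (8.1). Since $(1-\gamma/2)(1+\gamma)\ge1$, every $\rho<1$ is allowed. Choose $\rho$ so that $\rho/\sqrt{1-\rho^2}$ is the prescribed value, take $\gamma_1=\gamma$, and argue as in (a).

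*(c)* Take $\kappa'-1=\min\{\kappa-1,1,\delta/\log^Cn\}$, so that $(\kappa'-1)/2\le s\le\kappa'-1$. If $s\ge\sqrt{d/n}$, then (8.3) holds. In that case, $\rho^2=\varepsilon(\kappa'-1)/2$ and $\gamma_1=1/2$ exclude error $\frac13\sqrt{\varepsilon(\kappa'-1)}$.

If instead $s<\sqrt{d/n}$, then $\sqrt{\varepsilon(\kappa'-1)}\le\zeta_0$. In both cases we finish with the standard information-theoretic bound $\Omega(\zeta_0)$, which already holds for $\Sigma=I$; see [Gao20]. ∎

## 9 Conclusion

For small corruption rates, we have given algorithms and matching low-degree lower bounds for robust Gaussian regression, from polynomial to exponential running time. Beyond the statistical rate, samples and time enter only through the product $nD$. Until this product approaches $\varepsilon^2d^2$, the error is governed by $\Psi$, and estimation breaks down at $\varepsilon(\kappa-1)=1$. After that point, the effective condition number is at most $1+\widetilde O(\zeta_0+\delta)$.

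Three questions remain. Our bounds do not describe the polylogarithmic window around $nD=\varepsilon^2d^2$. We do not know whether the polynomial-time rates of Theorem 1.2 can be reached in near-linear time. Finally, the hardness for general algorithms rests on Conjecture 8.3, and it would be valuable to derive it by a reduction from a standard average-case problem.
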